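\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\dual}{\mathcal{C}^\perp}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cw}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\title{Worst-Case Asymptotic Tightness of the\\ Hybrid Bound on Stopping Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a binary $[n,k,d]$ code $\code$ and $l\le d$, let $\rho_l(\code)$ be the least number of rows in a parity-check matrix without stopping sets of size below $l$. Yakimenka and Skachek bound this number by fixing some rows, counting the small stopping sets that remain, and removing them by the probabilistic method. We show that in the worst case this hybrid method has the optimal leading constant. For fixed $4\le l\le d$, the worst-case number of rows needed to remove $u$ stopping sets of size below $l$ is $(\ln u)/\lambda+O(\log\log u)$, where $\lambda=-\ln(1-(l-1)2^{1-l})$. As $d\to\infty$, there are codes, of length exponential in $d$, on which the hybrid bound equals $(1+o(1))\rho_d(\code)$, whereas the earlier bound of Han, Siegel and Vardy is at least $(1-o(1))d$ times larger. Finally, among codes of length $n$, distance at least four and redundancy at most $4\log_2 n$, the largest value of $\rho_4$ is $3\log_{8/5}n+O(\log\log n)$.
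\end{abstract}

\section{Introduction}

Iterative decoding on the binary erasure channel fails exactly when the erased positions contain a \emph{stopping set} of the parity-check matrix~\cite{di}. Small stopping sets can be destroyed by adjoining dual codewords to the matrix. Each new row adds work for the decoder, so one would like to know how many rows are really needed.

Let $\code$ be a binary linear $[n,k,d]$ code, with dual code $\dual$ of dimension $r\triangleq n-k$. A binary vector \emph{covers} a set $\cS$ of coordinates if exactly one of its ones lies in $\cS$.

\begin{define}
A \emph{stopping set} in a matrix $H$ is a nonempty set of coordinates that no row of $H$ covers.
\end{define}

\begin{define}[\cite{sv,hehn}]
For $l\le d$, the \emph{$l$-th stopping redundancy} $\rho_l(\code)$ is the least number of rows in a parity-check matrix of $\code$ that has no stopping set of size below $l$. We write $\rho(\code)=\rho_d(\code)$.
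\end{define}

Han and Siegel~\cite{hs} bounded $\rho(\code)$ by drawing dual codewords at random. Han, Siegel and Vardy~\cite{hsv} sharpened the analysis and chose the last rows greedily. Yakimenka and Skachek~\cite{ys} start instead from $\tau$ selected rows, and express their bound through the numbers $u_i$ of sets of size $i$ that these rows leave uncovered. We call this the \emph{hybrid bound}. It was developed further in~\cite{ysbk}.

The published lower bounds are much weaker. The counting bound of Schwartz and Vardy~\cite[Theorem~5]{sv} never exceeds $2^{d-1}/(d-1)$, and so it misses the logarithmic factor in the probabilistic upper bounds. The bounds of Ahlswede and Aydinian~\cite{aa} concern generic erasure-correcting sets~\cite{ht}, which must serve all codes of a given redundancy at once. They do not apply when the rows are chosen for one code.

In this work, we ask how much of the hybrid bound could be saved if \emph{all} the rows were chosen optimally. In the worst case, the answer is a vanishing fraction. Section~\ref{sec:general} constructs codes for which no choice of dual codewords does substantially better than a random choice. Section~\ref{sec:special} deduces the leading term of the worst-case cost of removing $u$ stopping sets, for all fixed $4\le l\le d$. It also gives codes on which the ratio of the hybrid bound to $\rho(\code)$ tends to one as $d\to\infty$. Section~\ref{sec:four} finds the sharp constant in terms of the length, for $l=4$. All our codes are obtained by random constructions.

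\section{General Theorem}
\label{sec:general}

Throughout, $4\le l\le d$ and $s\triangleq l-1$. We put
\[
\eps_i\triangleq i\,2^{-i},\qquad \eps\triangleq\eps_s,\qquad \lambda\triangleq-\ln(1-\eps)\ge\eps .
\]
The sequence $\eps_i$ is nonincreasing. Since $\dual$ is an orthogonal array of strength $d-1$~\cite[p.~139]{ms}, a uniformly random dual codeword covers a given set of size $i<d$ with probability $\eps_i$.

We begin with a standard positivity property of linear codes. It underlies the MacWilliams identities~\cite{ms}, and is known in statistical physics as the first Griffiths inequality.

\begin{lemma}
\label{lm:positive}
Let $\cw y$ be uniformly distributed on a linear code $\cL\subseteq\ff_2^m$. Let $g_j(y)=\alpha_j+\beta_j(-1)^y$, where $\alpha_j,\beta_j\ge0$. Then
\[
\EE\prod_{j=1}^m g_j(y_j)\ge\prod_{j=1}^m\alpha_j .
\]
\end{lemma}
\begin{IEEEproof}
Expand the product. Each term is a nonnegative multiple of a character of $\cL$, and a character has mean $0$ or $1$. The term that takes $\alpha_j$ from every factor gives the right-hand side.
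\end{IEEEproof}

The next lemma shows that linear dependencies among random rows never help to cover a set. Such probabilities were estimated for particular dependencies by Wadayama~\cite{wadayama}. The proof combines a change of basis, a freedom also used in~\cite[Proposition~4]{aa}, with positivity in one variable at a time, in the spirit of~\cite{lovett}.

\begin{lemma}
\label{lm:cover}
Let $X$ be a random binary matrix with $s$ columns and independent rows. Suppose that each row is uniform on one of three spaces: $\{\cw 0\}$, the even-weight code, or $\ff_2^s$. Then, for every fixed binary matrix $A$ with $m$ rows,
\[
\prob\{AX\text{ has no row of weight one}\}\ge(1-\eps)^m .
\]
\end{lemma}
\begin{IEEEproof}
Define an invertible $s\times s$ matrix $T$ by
\[
\cw xT=(\sigma,\sigma+x_2,\dotsc,\sigma+x_s),\qquad \sigma=x_1+\dotsb+x_s .
\]
It maps the three spaces onto $\{\cw 0\}$, $\{0\}\times\ff_2^{s-1}$ and $\ff_2^s$. Thus the entries of $XT$ are independent, and each is either zero or a uniform bit. Consequently, the columns of $Y=AXT$ are independent, and each is uniform on a linear code.

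A vector $\cw x$ has weight one if and only if $\cw xT$ begins with a one and contains at most one zero. This property of $\cw xT$ is preserved when a zero is changed into a one. Let $f:\{0,1\}^s\to\{0,1\}$ be the indicator that the property fails. Then $f$ is nonincreasing in every variable.

Let $f_i$ be the average of $f$ over its last $s-i$ variables. It is nonnegative and nonincreasing. Fix the first $i-1$ columns of $Y$, and apply Lemma~\ref{lm:positive} to column $i$ with $g_j(y)=f_i(Y_{j1},\dotsc,Y_{j,i-1},y)$. This is allowed because $g_j(0)\ge g_j(1)\ge0$. We obtain
\[
\EE\prod_{j=1}^m f_i(Y_{j1},\dotsc,Y_{ji})\ge
\EE\prod_{j=1}^m f_{i-1}(Y_{j1},\dotsc,Y_{j,i-1}) .
\]
The lemma follows by chaining these inequalities, since $f_s=f$ and $f_0=1-\eps$.
\end{IEEEproof}

We now state the main result. For an integer $u\ge2^l$, let
\begin{equation}
\label{eq:Lambda}
\Lambda\triangleq\frac1\lambda\,\ln\frac{\eps u}{10\,d^3\ln^2u}\; .
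\end{equation}

\begin{theorem}
\label{thm:main}
Let $4\le l\le d$, $u\ge2^l$ and $\lfloor s/2\rfloor\le a\le s-1$ be integers. There exist a binary $[n,k,d]$ code $\code$, a parity-check matrix $H$ of $\code$ with $r=n-k$ rows, and disjoint sets $\cB_1,\dotsc,\cB_u$ of $s$ coordinates each, called \emph{blocks}, such that:
\begin{enumerate}
\item[(i)] $n=su+r+1$ and $s^3\ln u\le r\le20\cdot2^ad^4\ln u$;
\item[(ii)] every block is a stopping set in $H$, and every stopping set of size at most $s$ lies in a block and has more than $a$ elements;
\item[(iii)] more than $\Lambda$ codewords of $\dual$ are needed to cover all the blocks.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof has four steps. In the first two we find a row space in which the blocks are hard to cover. We then choose rows from it that give (ii), and finally make these rows linearly independent.

\textit{Step 1}. Partition $su$ coordinates into $u$ blocks, and set
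\[
G=\lceil9s^2\ln u\rceil,\qquad q=\lceil10d\ln u\rceil .
\]
We form a random matrix $Z$ on these coordinates. It has $G$ \emph{layers} of $s$ rows each, and $q$ \emph{dense} rows. All the following choices are independent.
\begin{itemize}
\item Let $Z_{g,b}$ be the $s\times s$ submatrix in layer $g$ and block $b$. With probability $1-1/s$, we set $Z_{g,b}=0$. Otherwise we call $(g,b)$ \emph{active}, and draw the rows of $Z_{g,b}$ uniformly from the even-weight code.
\item The restriction of a dense row to a block is uniform on the $2^s-s$ vectors whose weight is not one.
\end{itemize}
The number $r_0=sG+q$ of rows of $Z$ satisfies
\begin{equation}
\label{eq:r0}
9s^3\ln u\le r_0\le(9s^3+11d)\ln u\le10d^3\ln u .
\end{equation}

We require three properties of $Z$.
\begin{enumerate}
\item[(P1)] For every block $b$ and every $s-1$ other blocks, some layer $g$ vanishes on the other blocks and has $\rank Z_{g,b}=s-1$.
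\item[(P2)] The kernel of $Z$ has no nonzero word of weight below $d$.
\item[(P3)] More than $\Lambda$ vectors from the row space of $Z$ are needed to cover all the blocks.
\end{enumerate}

Property (P1) is a variant of the defining property of superimposed codes~\cite{ks}. An active submatrix has rank below $s-1$ with probability at most $(2^{s-1}-1)2^{-s}<1/2$. Hence a given layer serves a given choice of blocks with probability at least
\[
\frac1{2s}\Big(1-\frac1s\Big)^{s-1}\ge\frac1{6s}\; .
\]
There are at most $u^s$ choices, so (P1) fails with probability at most $u^se^{-G/(6s)}\le u^{-s/2}\le1/64$.

For (P2), take a nonzero word $\cw c$ and a block on which it is nonzero. On that block, the inner product of $\cw c$ with a dense row takes each value in $\ff_2$ with probability at least $(2^{s-1}-s)/(2^s-s)\ge1/5$. So the whole dense row is orthogonal to $\cw c$ with probability at most $4/5$. Since $s^2\le2^{s+1}\le u$, there are at most $(su)^d\le u^{3d/2}$ words to consider. Thus (P2) fails with probability at most $u^{3d/2}e^{-q/5}\le u^{-d/2}\le1/256$.

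\textit{Step 2}. We prove (P3) by a union bound over all small covers, as in Erd\H{o}s's work on Property~B~\cite{erdos}. If $\Lambda<1$, there is nothing to prove. Otherwise, let $m=\lfloor\Lambda\rfloor$, and fix an $m\times r_0$ binary matrix $A$. We claim that, for each $b$,
\begin{equation}
\label{eq:block}
\prob\{\text{no row of }AZ\text{ covers }\cB_b\}\ge(1-\eps)^m .
\end{equation}

Condition on which pairs $(g,b)$ are active. Let $X$ be distributed as the restriction of $Z$ to $\cB_b$, except that its dense rows are uniform on all of $\ff_2^s$. The restriction of $Z$ has the law of $X$ given the event $\mathcal E$ that no dense row of $X$ has weight one. Clearly, $\prob\{\mathcal E\}=(1-\eps)^q$. Adjoin to $A$ the $q$ unit vectors that select the dense rows. By Lemma~\ref{lm:cover},
\[
\prob\{\mathcal E,\text{ and }AX\text{ has no row of weight one}\}\ge(1-\eps)^{m+q}.
\]
Division by $\prob\{\mathcal E\}$ gives~\eqref{eq:block}.

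The restrictions of $Z$ to different blocks are independent. Therefore, $AZ$ covers all the blocks with probability at most $\exp(-u(1-\eps)^m)$. By~\eqref{eq:Lambda}, \eqref{eq:r0} and $m\le(\ln u)/\eps$,
\[
u(1-\eps)^m\ge ue^{-\lambda\Lambda}=\frac{10d^3\ln^2u}{\eps}\ge r_0m .
\]
There are $2^{r_0m}$ matrices $A$. They also account for covers with fewer than $m$ vectors, because $A$ may have zero rows. So (P3) fails with probability at most $(2/e)^{r_0m}<1/2$.

The three failure probabilities sum to less than one. We fix $Z$ with properties (P1)--(P3).

\textit{Step 3}. There is a set $\mathcal M\subseteq\ff_2^s$ of at most $s2^a$ vectors with the following property: for every $s\times i$ matrix $W$ of rank $i$, $1\le i\le a$, some $\cw v\in\mathcal M$ gives a vector $\cw vW$ of weight one. Indeed, following~\cite{ht}, draw $s2^a$ vectors at random. There are fewer than $2^{sa+1}$ matrices $W$, and each is missed with probability at most $(1-\eps_a)^{s2^a}\le e^{-sa}$. The product of these numbers is below one, as $sa\ge3$. We add the $s$ unit vectors to $\mathcal M$.

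Let $H_0$ consist of the dense rows and, for each layer, of the combinations of its rows with coefficient vectors in $\mathcal M$. It has the same row space as $Z$. Its number of rows $r_1$ satisfies $r_0\le r_1<2^{a+1}r_0$.

On any block, a combination of layer rows has even weight, and a dense row has weight other than one. So the blocks are stopping sets in $H_0$.

Now let $1\le|\cS|\le s$, and suppose that $\cS$ meets two blocks or that $|\cS|\le a$. Since $a\ge\lfloor s/2\rfloor$, in both cases $1\le|\cS\cap\cB_b|\le a$ for some $b$. By (P1), some layer $g$ vanishes on $\cS\setminus\cB_b$ and has $\rank Z_{g,b}=s-1$. The only dependency among the columns of $Z_{g,b}$ involves all $s$ of them. Hence the columns indexed by $\cS\cap\cB_b$ are independent, and a row of $H_0$ from layer $g$ covers $\cS$. This proves (ii) for $H_0$.

\textit{Step 4}. A \emph{chain} consists of $d$ new columns and $d-1$ new rows, where the $i$-th row has ones only in columns $i$ and $i+1$ of the chain. Append $r_1+1$ chains to $H_0$. For $j=1,\dotsc,r_1$, put a one in row $j$ of $H_0$ at the first column of chain $j$. All other new entries are zero. Denote the resulting matrix by $H$ and its kernel by $\code$.

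The rows that are nonzero on a given chain have linearly independent restrictions to it, and every row is nonzero on some chain. So the $r=d(r_1+1)-1$ rows of $H$ are independent. Together with~\eqref{eq:r0}, this gives (i).

A stopping set that meets a chain contains the whole chain. Thus $H$ and $H_0$ have the same stopping sets of size below $d$, which gives (ii). Similarly, a codeword of weight below $d$ vanishes on the chains, and is then zero by (P2). The last chain supports a codeword of weight $d$. Hence $\code$ has minimum distance exactly $d$.

Finally, the restriction of a dual codeword to the original $su$ coordinates lies in the row space of $Z$. So (iii) follows from (P3).
\end{IEEEproof}

\section{Two Special Cases}
\label{sec:special}

The parameter $a$ trades the redundancy of the code against the number of stopping sets inside the blocks. We use its two extreme values.

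The choice $a=s-1$ settles the asymptotics of the problem that the hybrid method faces after the first rows are fixed.

\begin{define}
For a parity-check matrix $H$, let $\gamma_l(H)$ be the least number of dual codewords that must be adjoined to $H$ to remove all stopping sets of size below $l$. Let $\Gamma_{l,d}(u)$ be the maximum of $\gamma_l(H)$ over all parity-check matrices, of binary codes of any length and minimum distance $d$, that have at most $u$ such stopping sets.
\end{define}

\begin{cor}
\label{cor:completion}
For $4\le l\le d$ and $u\ge2^l$,
\begin{equation}
\label{eq:two-sided}
\frac1\lambda\ln\frac{\eps u}{10d^3\ln^2u}<\Gamma_{l,d}(u)\le
\Big\lceil\frac{\ln(\eps u)}\lambda\Big\rceil+\Big\lfloor\frac1\eps\Big\rfloor .
\end{equation}
In particular, for fixed $l$ and $d$, as $u\to\infty$,
\[
\Gamma_{l,d}(u)=\frac{\ln u}{-\ln\big(1-(l-1)2^{1-l}\big)}+O(\log\log u) .
\]
\end{cor}
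\begin{IEEEproof}
The upper bound is a simplified form of the argument in~\cite{hsv,ys,ysbk}. After $t=\lceil\ln(\eps u)/\lambda\rceil$ random dual codewords are adjoined, the expected number of uncovered sets is at most $u(1-\eps)^t\le1/\eps$. Fix an outcome with at most $\lfloor1/\eps\rfloor$ of them, and spend one more row on each.

For the lower bound, apply Theorem~\ref{thm:main} with $a=s-1$. By (ii), the stopping sets of size below $l$ are exactly the $u$ blocks. The adjoined rows must cover all of them, so $\gamma_l(H)>\Lambda$ by (iii).
\end{IEEEproof}

Corollary~\ref{cor:completion} does not count the first rows. We now count them, and compare the whole hybrid bound with $\rho(\code)$. Let $l=d$.

The bound reads as follows~\cite[Theorem~1]{ys}. Suppose that $(r-1)(d-1)\le2^{d-1}$, and that $\tau$ linearly independent dual codewords leave at most $u_i$ sets of size $i$ uncovered, $3\le i\le s$. Put $\pi_{i,j}=1-\eps_i2^r/(2^r-j)$ and
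\[
\mathcal D_t=\sum_{i=3}^{s}u_i\prod_{j=\tau+1}^{\tau+t}\pi_{i,j}
+2^{r-t}\Big(1+\frac{2/3}{2^{t-r+1}-1}\Big) .
\]
Define $x_0=\lfloor\mathcal D_t\rfloor$ and $x_j=\lfloor x_{j-1}\pi_{s,\tau+t+j}\rfloor$, and let $\kappa_t$ be the first index with $x_{\kappa_t}=0$. Then
\begin{equation}
\label{eq:hybrid}
\rho(\code)\le\tau+\min_{t\ge r}\{t+\kappa_t\} .
\end{equation}

We write $B(H)$ for the right-hand side when the first rows are the $\tau=r$ rows of $H$ and the $u_i$ are exact. We write $B_0$ for its value when $\tau=0$ and $u_i=\binom ni$. This is the bound of~\cite[Theorem~7]{hsv}.

\begin{cor}
\label{cor:exact}
Let $d\to\infty$, and let the integers $u=u(d)$ satisfy
\[
\frac{\ln(u/2^d)}{\ln d}\to\infty,\qquad \ln u\le2^{d/3} .
\]
There are codes $\code$ of minimum distance $d$, with nonredundant parity-check matrices $H$ having $u_{d-1}=u$, such that~\eqref{eq:hybrid} applies for large $d$, and both $\rho(\code)$ and $B(H)$ equal
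\[
(1+o(1))\,\frac{2^{d-1}}{d-1}\,\ln\frac{(d-1)u}{2^{d-1}}\; .
\]
For the same codes, $B_0\ge(1-o(1))\,d\,\rho(\code)$.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $l=d$ and $a=\lfloor s/2\rfloor$. Put $L=\ln(\eps u)$. Then $\ln d=o(L)$ and $\ln u\le L+d$, so $\ln\ln u=o(L)$. Since $\lambda/\eps\to1$, property (iii) gives
\[
\rho(\code)>\Lambda=(1-o(1))L/\eps .
\]

By (i), $r=O(d^42^{d/2}\ln u)=o(L/\eps)$. Also $r=O(d^42^{5d/6})$, so $(r-1)(d-1)\le2^{d-1}$ for large $d$. On the other hand, $r\ge s^3\ln u$ implies $sL/\eps=o(2^{r/2})$. For $j\le2^{r/2}$ we have $0\le\pi_{i,j}\le1-\eps_i$.

To estimate $B(H)$, take
\[
t=r+\big\lceil(L+2\ln(2s))/\eps\big\rceil=(1+o(1))L/\eps .
\]
By (ii), $u_s=u$ and $u_{s-j}\le s^ju$. For $4\le i\le s$ we have $\eps_{i-1}-\eps_i=(1-2/i)\eps_i\ge\eps/2$. Hence $\eps_{s-j}\ge(1+j/2)\eps$ for $0\le j\le s-3$, and
\[
\mathcal D_t\le ue^{-\eps t}\sum_{j\ge0}\big(se^{-\eps t/2}\big)^j+2\le\frac2\eps+2 .
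\]
The integers $x_j$ decrease strictly until they reach zero, so $\kappa_t\le2/\eps+2$. Therefore,
\[
\rho(\code)\le B(H)\le r+t+\kappa_t=(1+o(1))L/\eps ,
\]
which proves the first claim.

For the second claim, let $\tau=0$ and $t\ge r$. We may assume that $t+\kappa_t\le2^{r/2}$, as otherwise $t+\kappa_t>sL/\eps$. Then every factor $\pi_{s,j}$ in use is at least $1-\eps'$, where $\eps'=\eps/(1-2^{-r/2})$. Since $\binom ns\ge(n/s)^s\ge u^s$, and each rounding loses less than one,
\begin{align*}
x_0+1/\eps'&\ge u^s(1-\eps')^t,\\
x_j+1/\eps'&\ge(1-\eps')(x_{j-1}+1/\eps') .
\end{align*}
At $j=\kappa_t$ this yields $1\ge\eps'u^s(1-\eps')^{t+\kappa_t}$. As $\ln(\eps'u^s)\ge sL$, we obtain $t+\kappa_t\ge(1-o(1))sL/\eps$, uniformly in $t$.
\end{IEEEproof}

Thus the right-hand side of~\eqref{eq:hybrid} cannot be multiplied by any constant smaller than one. For example, $u=4^d$ gives codes of length about $d\,4^d$ with $\rho(\code)=(1+o(1))\,2^{d-1}\ln2$. In this example the greedy stage is needed as well. Drawing random rows until the expected number of uncovered blocks falls below one would take $(\ln u)/\lambda$ rows, which is asymptotically twice the optimum.

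\section{The Fourth Stopping Redundancy}
\label{sec:four}

When only one or two rows are selected, the bounds in~\cite{ys} are expressed through the length of the code. We now find the sharp constant in this setting for $l=4$, the first level of the hierarchy at which redundant rows can be necessary. All $\binom n3$ triples of columns must be used, and they overlap. We therefore replace~\eqref{eq:block} by a second moment estimate.

Call a triple of vectors \emph{stopping} if there is no coordinate in which exactly one of them has a one. Denote the Hamming weight by $w(\cdot)$.

\begin{lemma}
\label{lm:triples}
Let $\cL\subseteq\ff_2^m$ be a linear code, and let $\nu\ge(8/5)^{m/3}$ be an integer. Draw three lists of $\nu$ codewords each, independently and uniformly. With probability at least $1/17$, some triple with one member from each list is stopping.
\end{lemma}
\begin{IEEEproof}
For $\cw z\in\cL$, let $\Phi_{\cw z}$ be the set of codewords that equal one on the support of $\cw z$. It is the coset through $\cw z$ of the subcode vanishing on that support. Hence
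\[
p_{\cw z}\triangleq|\Phi_{\cw z}|/|\cL|\ge2^{-w(\cw z)} .
\]
A triple with sum $\cw z$ is stopping if and only if all its members lie in $\Phi_{\cw z}$. If two of them do, then so does the third.

Let $\mu$ be the distribution on $\cL$ proportional to $4^{-w(\cw z)}$. Note that $4^{-y}=\frac58+\frac38(-1)^y$ for $y\in\{0,1\}$. For uniform $\cw z\in\cL$, Lemma~\ref{lm:positive} gives
\[
\EE\,4^{-w(\cw z)}\ge(5/8)^m,\qquad
\EE\Big\{(-1)^{z_j}\prod_{i\ne j}4^{-z_i}\Big\}\ge0 .
\]
The second inequality says that $\mu\{z_j=0\}\ge4\mu\{z_j=1\}$. So the mean weight under $\mu$ is at most $m/5$. Call $\cw z$ \emph{light} if $w(\cw z)\le2m/9$. By Markov's inequality, the light words have $\mu$-probability at least $1/10$. Thus
\[
Q\triangleq\frac1{|\cL|}\sum_{\cw z\text{ light}}4^{-w(\cw z)}\ge\frac{(5/8)^m}{10}\ge\frac1{10\nu^3}\; .
\]

Draw $\cw z$ from $\mu$ conditioned on being light. Then draw $\cw x_1,\cw x_2$ independently and uniformly from $\Phi_{\cw z}$, and put $\cw x_3=\cw z+\cw x_1+\cw x_2$. Let $F$ be the density of this triple with respect to the uniform distribution on $\cL^3$. On stopping triples with a light sum $\cw z$,
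\[
F=Q^{-1}4^{-w(\cw z)}p_{\cw z}^{-2}\le10\nu^3 ,
\]
and $F=0$ elsewhere. In particular, $F$ is symmetric.

For $J\subseteq\{1,2,3\}$, let $F_J$ be the marginal density of the members indexed by $J$. Since $2^{2/3}<8/5$, every light $\cw z$ has $1/p_{\cw z}\le2^{2m/9}\le\nu$. It follows that $F_J\le\nu^{|J|}$ for $|J|\le2$.

Let $\xi$ be the sum of $F$ over the $\nu^3$ triples formed from the three lists. Then $\EE\xi=\nu^3$. There are at most $\nu^{6-|J|}$ ordered pairs of triples whose indices agree exactly in the lists from $J$. Each such pair contributes $\EE F_J^2\le\max F_J$ to $\EE\xi^2$. Hence $\EE\xi^2\le(1+3+3+10)\nu^6$, and $\prob\{\xi>0\}\ge(\EE\xi)^2/\EE\xi^2\ge1/17$.
\end{IEEEproof}

\begin{theorem}
\label{thm:four}
Every binary $[n,n-r,d]$ code with $d\ge4$ satisfies
\[
\rho_4(\code)\le\max\{r,\,3\log_{8/5}n\}+1 .
\]
Conversely, let $n\to\infty$, $r=O(\log n)$ and $r-3\log_2n\to\infty$. With probability tending to one, the kernel $\code$ of a uniformly random binary $r\times n$ matrix has redundancy $r$, distance at least four, and
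\[
\rho_4(\code)\ge\max\{r,\;3\log_{8/5}n-6\log_{8/5}\ln n-O(1)\} .
\]
\end{theorem}
\begin{IEEEproof}
Put $m_0=\lceil3\log_{8/5}n\rceil$. For the upper bound we argue as in~\cite{hs,hsv}, and draw $t=\max\{r+1,m_0\}$ dual codewords at random. They fail to span $\dual$ with probability below $2^{r-t}\le1/2$. They leave a set of size three uncovered with probability at most $\binom n3(5/8)^t\le1/6$. So some outcome is a parity-check matrix that covers all such sets. Its columns are nonzero and distinct, so it has no smaller stopping sets either.

For the lower bound, let $H$ be the random matrix. It has rank below $r$ with probability at most $2^{r-n}$. Its kernel contains a nonzero word of weight at most three with probability at most $n^32^{-r}$. Both probabilities tend to zero, and $\rho_4(\code)\ge\rank H$.

Set $N=17rm_0$, $\nu=\lfloor n/(3N)\rfloor$ and $m=\lfloor3\log_{8/5}\nu\rfloor\le m_0$. Choose $N$ disjoint groups of columns, each consisting of three lists of size $\nu$. For a fixed $m\times r$ matrix $A$, the columns of $AH$ are independent and uniform on the column space of $A$. By Lemma~\ref{lm:triples}, applied to each group, $AH$ has no stopping set of size three with probability at most $(16/17)^N\le e^{-rm_0}$.

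There are at most $2^{rm_0}$ matrices $A$. Hence $\rho_4(\code)>m$ with probability tending to one. Since $N=O(\log^2n)$, this is the stated bound.
\end{IEEEproof}

Note that $3\log_{8/5}n\approx4.424\log_2n$. Taking $r=\lfloor4\log_2n\rfloor$, we see that the largest value of $\rho_4$, among codes of length $n$, distance at least four and redundancy at most $4\log_2n$, is $3\log_{8/5}n+O(\log\log n)$.

The first bound of~\cite[Theorem~2]{ys} spends $r-l+1$ further rows on restoring the rank. For $l=4$, Theorem~\ref{thm:four} shows that these rows are unnecessary, and that for random codes in the stated range only $O(\log\log n)$ more can be saved. We do not determine the sharp constant in terms of the length for $l\ge5$.

\section{Numerical Examples}

Table~\ref{tbl:gamma} evaluates the two sides of~\eqref{eq:two-sided}. The distances $8$ and $12$ are those of the Golay and quadratic residue codes considered in~\cite{ys}. Our lower bounds concern the worst code of a given distance, and they do not apply to these two short codes. For small $u$ the gap is considerable, but for fixed $d$ it grows only as $(2/\lambda)\ln\ln u$.

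\begin{table}[h]
\caption{Lower and upper bounds on $\Gamma_{d,d}(u)$}
\label{tbl:gamma}
\centering
\begin{tabular}{c|cc|cc|cc}
\hline\hline
 & \multicolumn{2}{c|}{$d=4$} & \multicolumn{2}{c|}{$d=8$} & \multicolumn{2}{c}{$d=12$}\\
$\log_2u$ & lower & upper & lower & upper & lower & upper\\
\hline
50 & 43 & 74 & 287 & 583 & 2337 & 5651\\
100 & 114 & 148 & 879 & 1199 & 8515 & 12086\\
1000 & 1432 & 1475 & 11889 & 12292 & 123494 & 127921\\
\hline\hline
\end{tabular}
\end{table}

\end{document}
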